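# HOW MUCH TESTING DOES A MEMORY NEED?

Claude

*Autonomous unpublished manuscript*

Whittle's antiphon holds a memory by passing it repeatedly through noisy nodes and a layer of threshold tests. We ask what can be held if only $m$ binary tests are made per cycle and the rest of the loop is linear. For $N$ nodes with unit Gaussian noise and mean power $P$, with $m\le N$ and a holding time $(N/m)^{1/2}\le T=e^{o(N)}$, the number of bits is of order $Nm/(\sqrt{Nm}+\log T)$. If the linear part does not amplify and $\sqrt{Nm}\ll\log T\ll N$, it is asymptotic to $NPm/(2\log T)$. These evaluations allow arbitrary time-dependent tests. For $m\ge2$, threshold neurons with fixed real weights suffice at the cost of a polylogarithmic factor in $N$.

*Key words and phrases.* Neural nets, memory, antiphon, holding time, Gaussian channel, list decoding.

**1. Testing as a resource.** Whittle (1991) argues that a neural net works by testing hypotheses, and takes as his example the antiphon [Whittle (1989)]. In this device $N$ noisy β-nodes feed a layer of reliable α-nodes. Each α-node compares a weighted sum with a threshold, and the verdicts are sent back to the β-nodes. If the β-nodes add Gaussian noise to their inputs, the cycle is

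$$Y(t)=U(t)+Z(t),\qquad U(t+1)=A'f(AY(t)),\tag{1}$$

where $f$ is the threshold function. Everything that is remembered must pass through the tests at every cycle, so $m$ tests can hold only $m$ bits.

Suppose instead that all but $m$ of the α-nodes transmit their inputs linearly. The loop then has the form $U(t+1)=BY(t)+g(\xi(t))$, where $\xi(t)$ is the vector of $m$ verdicts. The linear part can carry a great deal of information, but it accumulates noise. The tests can remove noise, but they handle only $m$ bits per cycle. How many bits $b$ can such a loop hold for $T$ cycles, if the mean power per β-node is at most $P$?

We allow any matrix $B$. As in Whittle's treatment of efficient inference, we begin by allowing any tests, and we also let the loop vary with time. For $m\le N$ and $(N/m)^{1/2}\le T=e^{o(N)}$, the answer (Theorem 1) is

$$b\asymp\frac{Nm}{\sqrt{Nm}+\log T}.\tag{2}$$

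So a single test per cycle holds of order $\sqrt N$ bits for a time exponential in $\sqrt N$. On the other hand, a positive number of bits per node can be held indefinitely long only with a positive number of tests per node.

When $\log T\gg\sqrt{Nm}$ and the linear part does not amplify, the answer can be found exactly (Theorem 2). If $\log T=o(N)$, it is

$$b\log T\sim\tfrac12NPm.$$

If $\log T$ is proportional to $N$ and $1\ll m\ll N$, the number of bits per test tends to an integer. This is $\lfloor NP/(2\log T)\rfloor-1$, provided the ratio in brackets exceeds 2 and is not itself an integer.

Two further results concern the nature of the tests. For $m\ge2$, linear threshold tests with fixed real weights achieve in order of magnitude what arbitrary tests achieve with $N/(\log N)^8$ nodes (Theorem 3). If the verdicts may also switch the matrix $B$, as they do in a net with $m$ rectifier units, the bound $b=O(\sqrt{Nm})$ remains for $T\ge(N/m)^{1/2}$. For $m\ge3$, however, the term $\log T$ then disappears from (2) (Theorem 4).

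Both terms in (2) come from the fact that the tests need $b/m$ cycles to read the message. In that time each node gathers noise of variance $b/m$, so that $b$ bits need energy $b^2/m$, and this cannot much exceed $NP$. Also, a fluctuation of probability about $\exp(-NP/2k)$ can erase the analogue contents of the loop in $k$ cycles. The memory fails if this happens faster than the tests can rescue it.

We have not found this question treated before. Known reliable memories of order $N$ bits use of order $N$ nonlinear elements [Taylor (1968), Chaudhuri and Fiete (2019)]. At the other extreme, Ganguli, Huh and Sompolinsky (2008) showed that a linear net of limited dynamic range has a memory span of order at most $\sqrt N$. Their delay-line bound is the nearest antecedent of our averaging identity (9). Toyoizumi (2012) obtained a nearly linear span by exploiting nonlinearity in all the nodes. Cascades with unrestricted relays are studied by Niesen, Fragouli and Tuninetti (2007) and Polyanskiy and Wu (2016).

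Sarpeshkar (1998) asked how often an analogue signal should be restored. Nets with few nonlinear units have been studied experimentally by Appeltant et al. (2011), Brenner et al. (2024) and Brenner and Koppe (2026). A rate-limited correcting agent also appears in control [Tatikonda and Mitter (2004)] and in communication with a helper [Lapidoth and Marti (2020)]. None of these works bounds the stored information in terms of the number of tests and the holding time.

**2. Stores and their reliability.** A message $W$, uniform on $\{0,1\}^b$, determines $U(1)\in\mathbb R^N$. Thereafter

$$Y(t)=U(t)+Z(t),\qquad \xi(t)=\varphi_t(Y(t))\in\{0,1\}^m,\qquad U(t+1)=B_tY(t)+g_t(\xi(t)).\tag{3}$$

Here the $Z(t)$ are independent standard normal vectors, the $B_t$ are matrices, and $\varphi_t,g_t$ are arbitrary measurable functions. The message is estimated from $Y(T)$, with error probability $P_e$. We impose the power constraint

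$$E|U(t)|^2\le S:=NP,\qquad 1\le t\le T.\tag{4}$$

We call (3) an *additive* store. It is *passive* if every $B_t$ has operator norm at most 1. It is *neuronal* if $B_t=B$, $\varphi_t(y)=f(Ay)$ and $g_t(\xi)=A_1\xi$ for fixed real matrices $B,A,A_1$. A *gated* store is the more general one in which $B_t$ may depend on $\xi(t)$. A loop of linear units and $m$ rectifiers is a gated store, since it is affine once one knows which rectifiers are active.

Throughout, $P$ is fixed, $N\to\infty$, and $m\ge1$, $b$ and $T$ depend on $N$. A sequence of stores is *reliable* if $P_e\to0$. We say that the capacity of a class of stores is asymptotic to $b_0$ if reliability forces $\limsup b/b_0\le1$, while $b/b_0$ can be brought arbitrarily close to 1. Logarithms are natural unless a base is shown.

Let $\gamma$ be standard Gaussian measure, $Z$ a vector with this law, and $Q$ the normal tail function. We shall need three standard inequalities:

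$$\begin{aligned}
&\text{(a)}\quad \Pr(\zeta+Z\notin\mathscr A)\ge Q(|\zeta|)&&\text{if }\gamma(\mathscr A)\le\tfrac12,\\
&\text{(b)}\quad \Pr(u+Z\notin\mathscr A)+\Pr(u'+Z\notin\mathscr A')\ge2Q(|u-u'|/2)&&\text{if }\mathscr A\cap\mathscr A'=\emptyset,\\
&\text{(c)}\quad \gamma(\zeta+\mathscr A)\ge\gamma(\mathscr A)^2e^{-|\zeta|^2}.
\end{aligned}\tag{5}$$

The first two follow from the Neyman–Pearson lemma and the third from the Cauchy–Schwarz inequality. Also, if $V$ is a centred normal vector in $\mathbb R^n$ with covariance at most $\omega I$, then

$$\Pr(|V|^2\ge y)\le(1-2\theta)^{-n/2}e^{-\theta y/\omega},\qquad0<\theta<\tfrac12.\tag{6}$$

The choice $\theta=\frac14$ gives the bound $\exp(n-y/4\omega)$.

**3. What survives $k$ cycles.** The upper bounds all come from examining a short stretch of time. We first show that a store which lasts for time $T$ must be very reliable over some such stretch.

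LEMMA 1. *Consider a reliable sequence of gated stores. Let $1\le k\le T$ and fix $\delta\in(0,1]$. For large $N$ there are $k$ consecutive times, renumbered $1,\dots,k$, disjoint sets $\mathscr D_w\subset\mathbb R^N$, a set $\mathscr W$ of at least $\delta2^b/4$ messages, and vectors $u_w$ with the following property. For $w\in\mathscr W$, the store started from $U(1)=u_w$ satisfies*

$$\Pr(Y(k)\notin\mathscr D_w)\le k/4T,$$

*together with whichever one we choose of the conditions*

$$\text{(a)}\quad|u_w|^2\le(1+\delta)S,\qquad\qquad\text{(b)}\quad E\sum_{i=1}^k|U(i)|^2\le(1+\delta)kS.\tag{7}$$

PROOF. Let $h_t(w,y)$ be the probability that the final estimate is $w$, given $Y(t)=y$. For each $t$ the sets $\mathscr D_{t,w}=\{y:h_t(w,y)>\frac12\}$ are disjoint. The process $1-h_t(W,Y(t))$ is a nonnegative martingale with mean $P_e$. So the probability that $Y(t)\notin\mathscr D_{t,W}$ for some $t$ is at most $2P_e$.

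Let $F_j$ be the event that $Y(ik)\in\mathscr D_{ik,W}$ for $1\le i\le j$. Since $\lfloor T/k\rfloor\ge T/2k$, some $j$ with $0\le j<\lfloor T/k\rfloor$ has $\Pr(F_j\setminus F_{j+1})\le4kP_e/T$. Take the times $jk+1,\dots,jk+k$, and the sets $\mathscr D_w=\mathscr D_{jk+k,w}$.

Let $\pi$ be the probability that $Y(jk+k)\notin\mathscr D_W$, conditional on $W$ and $U(jk+1)$. Then $E(\pi1_{F_j})\le4kP_e/T$, whence $\Pr(\pi>k/4T)\le16P_e+2P_e$. By (4) and Markov's inequality, $U(jk+1)$ satisfies the chosen condition (7) with probability at least $\delta/(1+\delta)\ge\delta/2$. For large $N$ both requirements therefore hold with probability at least $\delta/4$. Hence they can be met for at least this fraction of the messages. □

Within the stretch, write $\xi=(\xi(1),\dots,\xi(k-1))$. This takes at most

$$K=2^{(k-1)m}$$

values. For given matrices $B_i$, put $\Phi_i=B_{k-1}\cdots B_i$ and $\Phi_k=I$, and put $\mathscr Lz=\sum_{i=1}^k\Phi_iz_i$ for $z\in\mathbb R^{kN}$. From (3),

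$$\Phi_iU(i)=\Phi_1U(1)+\sum_{j<i}\big[\Phi_jZ(j)+\Phi_{j+1}g_j(\xi(j))\big].\tag{8}$$

In particular $Y(k)=\Phi_1U(1)+\mathscr LZ+G(\xi)$ for a certain function $G$.

Now suppose that several starting states $u_w$, when driven by one and the same noise sequence $z^\circ$, produce the same verdicts $\xi$. Let $U_w^\circ(i)$ be their trajectories. The sum in (8) is then the same for all of them, and averaging over $i$ gives

$$\Phi_1u_w=\mathscr L\zeta_w+y_0,\qquad\zeta_w=k^{-1}\big(U_w^\circ(1),\dots,U_w^\circ(k)\big),\tag{9}$$

with $y_0$ independent of $w$. Thus the starting state has the same effect as a shift of the noise. This shift has energy only about $S/k$, however large the matrices $B_i$ may be.

LEMMA 2. *For a reliable sequence of gated stores, $1\le k\le T$ and large $N$,*

$$b\le4(k-1)m+12S/k+5.$$

PROOF. Use Lemma 1 with $\delta=1$ and (7b). For $w\in\mathscr W$, with probability at least $\frac12$ we have both $Y(k)\in\mathscr D_w$ and $\sum|U(i)|^2\le8kS$. So there is a set $\mathscr A_w$ of noise sequences, with $\gamma(\mathscr A_w)\ge1/2K$, on which both hold and $\xi$ is constant.

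At least $|\mathscr W|/K$ messages share the same constant. We keep only these, which fixes the matrices $B_i$. By Fubini's theorem some $z^\circ$ lies in $\mathscr A_w$ for a fraction $1/2K$ of them. For these $|\mathscr W|/2K^2$ or more messages, (9) holds with $|\zeta_w|^2\le8S/k$, and

$$\mathscr L(\zeta_w+z)+y_0+G(\xi)\in\mathscr D_w\qquad\text{for all }z\in\mathscr A_w.$$

The sets $\zeta_w+\mathscr A_w$ are therefore disjoint. By (5c) each has measure at least $e^{-8S/k}/4K^2$. Hence $2^b/4\le|\mathscr W|\le8K^4e^{8S/k}$. □

LEMMA 3. *For a reliable sequence of additive stores, suppose that $k\le T$ and $b-2(k-1)m\to\infty$. Then, for fixed $\delta\in(0,1]$ and large $N$,*

$$k/4T\ge Q\big((1+\delta)\sqrt{S/k}\big).$$

PROOF. Use Lemma 1 with (7b). Each $w\in\mathscr W$ has $\sum|U(i)|^2\le(1+\delta)^2kS$ with probability at least $\delta/2$. So some $z^\circ$ gives this bound for a fraction $\delta/2$ of the messages. Among these, at least $\delta^22^b/8K$ produce the same verdicts under $z^\circ$, and this number exceeds $2K$ for large $N$. For them (9) holds with $|\zeta_w|^2\le(1+\delta)^2S/k$.

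The matrices do not depend on the verdicts. So, whatever the actual noise and verdicts may be, $Y(k)=\mathscr L(\zeta_w+Z)+y_0+G(\xi)$. Let

$$\mathscr A_w=\{z:\ \mathscr Lz+y_0+G(\xi)\in\mathscr D_w\text{ for some }\xi\}.$$

No $z$ belongs to more than $K$ of these sets, so one of them has measure at most $\frac12$. For that $w$ the event $Y(k)\in\mathscr D_w$ implies $\zeta_w+Z\in\mathscr A_w$, and we apply (5a). □

In a passive store the first use of the verdicts can be avoided. One can also gain a cycle, because at the last step the noise need only confuse a pair of messages.

LEMMA 4. *For a reliable sequence of passive stores, suppose that $2\le k\le T$ and $b-(k-1)m\to\infty$. Then, for fixed $\delta\in(0,1]$ and large $N$, there are $r_1,r_2\ge0$ with*

$$k/4T\ge Q(r_1)Q(r_2),\qquad r_1^2+r_2^2\le\frac{(1+\delta)^2S}{k+1}.$$

PROOF. Use Lemma 1 with (7a), and put $S'=(1+\delta)S$. The vectors $v_{w,i}=B_{i-1}\cdots B_1u_w$ satisfy $|v_{w,i}|^2\le S'$ and $\Phi_iv_{w,i}=\Phi_1u_w$. Let $\zeta_w=(v_{w,1},\dots,v_{w,k-1})/(k+1)$ and $Z'=(Z(1),\dots,Z(k-1))$. Then

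$$U(k)=\mathscr L(\zeta_w+Z',0)+G(\xi)+\frac{2v_{w,k}}{k+1}.$$

Take $r_1^2=(k-1)S'/(k+1)^2$ and $r_2^2=2(1+\delta)S'/(k+1)^2$, so that $|\zeta_w|\le r_1$. Call $w$ *safe at $z$* if, conditional on $\zeta_w+Z'=z$, the probability that $Y(k)\notin\mathscr D_w$ is less than $Q(r_2)$.

Suppose that $w$ and $w'$ are both safe at $z$ and produce the same $\xi$ there. By (5b), $|v_{w,k}-v_{w',k}|>(k+1)r_2$, and so $v_{w,k}\cdot v_{w',k}<-\delta S'$. Expanding the squared norm of their sum shows that at most $1+1/\delta$ vectors can be so related in pairs.

Hence at most $(1+1/\delta)K$ messages are safe at any $z$. For large $N$ this is less than $|\mathscr W|/2$, so some $w$ is safe only on a set of measure at most $\frac12$. By (5a), $\zeta_w+Z'$ falls outside that set with probability at least $Q(r_1)$. □

**4. The order of the capacity.** Our basic construction is a leaky register which the tests keep topped up. If $n\ge4b/\eta^2$, a random choice and Hoeffding's inequality provide $2^b$ unit vectors

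$$a_w\in\{\pm n^{-1/2}\}^n,\qquad|a_v\cdot a_w|\le\eta\quad(v\ne w).$$

The register consists of $n$ nodes, whose outputs $X(t)$ are multiplied by $\lambda=1-1/L$ at each cycle. Once in every $p$ cycles each node also receives $\pm(1-\lambda^p)\sigma n^{-1/2}$, the sign being given by one test. That test estimates the message and reports the sign of the corresponding component of the codeword. Nodes outside the register are given zero input.

We start the register in the periodic regime belonging to the message $w$. Then $X(t)=\mu(t)+V(t)$, where $\mu$ is the signal and

$$V(t)=\lambda V(t-1)+Z(t),\qquad V(t)=0\quad(t\le0).$$

The components of $V$ are independent and identically distributed. Those of $V(t)$ have variance at most $L$, and those of $V(t+j)-V(t)$ have variance at most $j(1+j/L)$. Whatever the verdicts, $|\mu(t)|\le\sigma$, so the register uses mean energy at most $(\sigma+\sqrt{nL})^2$. As long as all estimates have been correct,

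$$|\mu(t)-\sigma a_w|\le\sigma p/L.\tag{10}$$

THEOREM 1. *Suppose that $b\to\infty$, and put $\tau=\min(T,1+b/m)$. There are positive constants $c$ and $C$, depending only on $P$, for which the following hold.*

(i) *If $(b+\log T)\tau\le cN$, reliable passive stores exist.*

(ii) *Reliable additive stores have $(b+\log T)\tau\le CN$ for large $N$.*

(iii) *Reliable gated stores have $b\tau\le CN$ for large $N$.*

PROOF. For (i), take $\eta=\frac12$, $n=16b$, $\sigma^2=S/4$, $p=\lceil n/m\rceil$ and $L=8p$. Let the estimate be the $w$ for which $\sigma a_w$ is nearest to $X(t)$. These points are at least $\sigma$ apart. So, by (10), all estimates are correct provided $|V(t)|\le\sigma/4$ throughout. By (6),

$$P_e\le T\exp(n-\sigma^2/64L).$$

If $\tau=1+b/m$, then $L=O(\tau)$. For small $c$ we then have $P_e\le e^{-b}$, $n\le N$ and $nL\le\sigma^2$, and the last inequality ensures (4). If $\tau=T$, we make no tests and take $B=I$ on the register. The same bounds then hold with $T$ in place of $L$.

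For (ii) and (iii), take $k=\min(T,\lceil b/8m\rceil)$, so that $k\ge\tau/9$ and $(k-1)m\le b/8$. Lemma 2 gives $b\le25S/k$ for large $N$, which proves (iii). In the additive case Lemma 3, with $\delta=1$, gives $\log T\le4S/k+\log k+O(1)$. Since $k\le b$, assertion (ii) follows. □

For $m\le N$ and $(N/m)^{1/2}\le T=e^{o(N)}$, solving these inequalities for $b$ gives (2).

**5. Exact capacity for long holding times.** When $\log T\gg\sqrt{Nm}$, ordinary noise matters little and failure comes from rare large fluctuations. The best store then needs few of its tests for maintenance. It keeps the rest in reserve, to copy the message to a safe place when a fluctuation begins.

The copy is made at high amplitude, which costs nothing on average because it is so seldom needed. This use of a mean-power constraint is familiar from feedback communication [Kramer (1969)]. While the copy is being made, the store also records a few bits which distinguish the message from its closest rivals, as in list decoding with side information [Guruswami (2003)].

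THEOREM 2. *Suppose that $\log T/\sqrt{Nm}\to\infty$, and put $x=NP/(2\log T)$.*

(a) *If $x\to\infty$, the capacity of passive stores is asymptotic to $mx$.*

(b) *If $m\to\infty$ and $x$ tends to a noninteger limit $x_0>2$, it is asymptotic to $m(\lfloor x_0\rfloor-1)$.*

*Reliable additive stores, passive or not, have $b\le(2+o(1))mx$ in case* (a) *and $b\le(2+o(1))m\lfloor x_0\rfloor$ in case* (b).

PROOF. Write $\Lambda=\log T$, so that $S=2x\Lambda$ and $\Lambda\gg\sqrt N$.

*Upper bounds.* We have $-\log Q(r)\le r^2/2+O(\log(2+r))$. For $k\le N$, the conclusion of Lemma 4 therefore implies that

$$k+1\le(1+\delta)^2x(1+o(1)).$$

This is false for $k=\lceil(1+\delta)^3x\rceil$ in case (a), and for $k=\lfloor x_0\rfloor$ and small $\delta$ in case (b). For these $k$, then, $b-(k-1)m$ cannot tend to infinity along any subsequence. This gives the bounds for passive stores. Those for additive stores follow in the same way from Lemma 3, with $k=\lfloor x_0\rfloor+1$ in case (b).

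*Parameters of the construction.* Fix a small $\delta>0$, on which implied constants may depend. Put

$$\sigma^2=(1-\delta)S,\qquad\eta=\delta^2/32,\qquad\ell=\lceil32/\delta^2\rceil,\qquad d=\delta/4\ell.$$

Time is divided into *rounds* of $h$ cycles, and the message into $R$ equal parts. In case (a), take $R=\lceil64\ell^2/\delta^2\rceil$ and $h=\lfloor(1-14\delta)x/(R+3)\rfloor$. In case (b), take $R=\lfloor x_0\rfloor-1$ and $h=1$. In both cases, for small $\delta$ and large $N$,

$$\kappa:=(R+3)h-2\le(1-14\delta)x.\tag{11}$$

Moreover $h\asymp N/\Lambda$, $hm\to\infty$ and $hm=o(\Lambda)$. We shall store $b=R\lfloor(1-2\delta)hm\rfloor$ bits. As $\delta$ is arbitrary, this will prove the theorem.

Choose $L$ with $h=o(L)$ and $L(hm+\log N)=o(N)$, which is possible by the relations just noted. The last $\lceil\delta hm\rceil$ of the $hm$ tests in each round maintain a register as in Section 4. Its length $n$ is the least multiple of $\lceil\delta hm\rceil$ which is at least $4b/\eta^2$. Then $n=O(hm)$, $p=O(h)=o(L)$ and $nL=o(N)$.

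Put $\rho_v(t)=a_v\cdot X(t)/\sigma$. If $j$ messages have $\rho_v(t)\ge\delta$ and $|X(t)|\le4\sigma$, then summing their codewords gives $j\delta\le4(j+j^2\eta)^{1/2}$. Hence

$$|X(t)|\le4\sigma\quad\text{implies}\quad\#\{v:\rho_v(t)\ge\delta\}\le\ell.\tag{12}$$

*The notebook.* The other tests of a round produce its *record*. This is written on one of $R+1$ pages of $hm$ nodes each, the pages being used in rotation. A bit 1 is written by adding $N^2$ to its node. The nodes of a page are copied unchanged from cycle to cycle, except that the page is cleared as a new record is begun on it. The record of a round is thus available throughout the next $R$ rounds, and its earlier bits are available while its later bits are being computed. The matrices $B_t$ are diagonal with entries $\lambda$, 1 and 0, so the store is passive. It uses $o(N)$ nodes.

Let $\hat w$ be the current estimate, defined below. A round is *quiet* if $|X-\sigma a_{\hat w}|\le\delta\sigma$ at its first cycle. Its record is then zero. Otherwise the record consists of four items, each bit being computed from the $Y(t)$ current when it is produced.

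1. A flag, equal to 1.
2. One bit for each of the levels $\theta_j=2\delta+j\delta/\ell$, $0\le j\le\ell$. The level is *marked* if no $\rho_v$ lies within $d$ of it.
3. A *tag*. Let $\theta$ be the first marked level and $\mathscr V=\{v:\rho_v\ge\theta\}$. The tag lists $\ell$ positions in the message, with the digits of $\hat w$ there. They are chosen by a fixed rule from $\mathscr V$ and $\hat w$, so that every other member of $\mathscr V$ disagrees with the tag. If no level is marked or $|\mathscr V|>\ell$, the tag is arbitrary.
4. In round $r$, part number $r\bmod R$ of $\hat w$.

The first three items take $O(\log b)=o(hm)$ bits, so there is room for the record. The purpose of the second item is to keep $\mathscr V$ fixed while the tag is being written.

The estimate at time $t$ is formed as follows. If the preceding $R$ rounds are all flagged, the message is read from the notebook. Otherwise we maximise $\rho_v(t)$ over the messages which agree with the tag of the preceding round, or over all messages if that round was quiet. Rounds before time 1 count as quiet, with $\mu$ extended periodically.

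*A likely event.* Given the message $w$, let $\mathscr G$ be the event that the noise in every notebook node is always less than $N^2/2$ in magnitude, and that

$$|V(t)-V(s)|^2\le3\Lambda(t-s),\tag{13}$$

$$a_v\cdot(V(t)-V(s'))-a_w\cdot(V(t)-V(s))<(1-5\delta)\sigma\tag{14}$$

for all $v\ne w$ and all $s\le s'\le t\le T$ with $t-s<(R+1)h$ and $t-s'<2h$.

The notebook noise has variance $O(N)$, so the first requirement fails with probability $\exp(-\Omega(N^3))$. By (6) with $\theta=0.4$, and since $n=o(\Lambda)$, each instance of (13) fails with probability at most $e^{-(1.2-o(1))\Lambda}$. The left side of (14) is centred normal, with variance at most $(1+\eta+o(1))\kappa$. By (11), each instance fails with probability at most $e^{-(1+2\delta-o(1))\Lambda}$. There are $e^{(1+o(1))\Lambda}$ instances in all. Thus $\Pr(\mathscr G^c)\le e^{-\delta\Lambda}$ for large $N$.

*Correctness.* We show by induction on $t$ that on $\mathscr G$ every estimate is correct. If the earlier estimates are correct, then $X=\sigma a_w+V+o(\sigma)$ up to time $t$, by (10), and the notebook is read without error. If the preceding $R$ rounds are all flagged, they supply $w$.

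Otherwise, let $s$ be the first time of a quiet round among them, and $s'$ the first time of the last of them. Then $\rho_w(s)\ge1-\delta$. We claim that $w$ is eligible in the maximisation, and that every other eligible $v$ has

$$\rho_v(s')\le3\delta.\tag{15}$$

If the last round was quiet, then $\rho_v(s')\le\eta+\delta$ and the claim holds. Suppose that it was flagged. By (11) and (13), $|V(s')-V(s)|^2\le\frac32S$, so $|X(s')|\le4\sigma$. By (12), at most $\ell$ messages have $\rho_v(s')\ge\delta$.

During the round no $\rho_v$ varies by more than $d$. This is trivial if $h=1$. In case (a) it follows from (13), which bounds the variation by $(2/R)^{1/2}+o(1)$. So only those $\ell$ messages can prevent a level from being marked. Each can do so for at most one level, because the levels are $4d$ apart. Some level is therefore marked.

No $\rho_v$ crosses a marked level during the round. Hence $\mathscr V$ is constant during the round and has at most $\ell$ members. The tag then agrees with $w$ and excludes every other $v$ with $\rho_v(s')\ge\theta$. Since $\theta\le3\delta$, the claim is proved.

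From (14) and (15), every eligible $v\ne w$ has

$$\rho_v(t)-\rho_w(t)<3\delta-(1-\delta)+(1-5\delta)+o(1)<0.$$

This completes the induction, and shows that $P_e\le e^{-\delta\Lambda}$.

*Power.* The register uses mean energy at most $(1-\delta+o(1))S$. The notebook noise contributes $O(h^2m)=o(N)$. The notebook signal has energy at most $N^5$. It vanishes unless $\mathscr G$ fails, or $|V|>\delta\sigma/2$ at the start of one of the last $R+2$ rounds. By (6) this has probability at most

$$e^{-\delta\Lambda}+(R+2)\exp(n-\delta^2\sigma^2/16L)=o(N^{-5}).$$

So (4) holds for large $N$. □

**6. Capacity under neuronal rules.** The tests used so far perform maximum likelihood decoding and consult a clock. We now restrict them to fixed linear thresholds.

The idea is that a few neurons attached to a circulating delay line act as a large Hopfield net with circulant weights, updated one block at a time. We choose the weights by a projection rule [Personnaz, Guyon and Dreyfus (1985)], so that the memories lie close to a subspace [compare Karbasi et al. (2014)].

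We use the following consequence of Theorem 3.4 of Rudelson and Vershynin (2006). Suppose that

$$q\ge C_0\,\frac{r\log n}{\varepsilon^2}\,\log\Big(\frac{r\log n}{\varepsilon^2}\Big)\log^2r,$$

where $C_0$ is an absolute constant. Then there is a set of $q$ characters of $\mathbb Z_n$ such that, if $\Pi$ is the orthogonal projection on their span, every principal submatrix of $I-(n/q)\Pi$ of order at most $r$ has norm at most $\varepsilon$.

LEMMA 5. *There are absolute constants $\theta,c_0>0$ with the following property. For large $n$, put $\Gamma=\log_2n+3$ and $s=\lfloor c_0n/(\log n)^6\rfloor$. There is a real circulant $n\times n$ matrix $J$, with $\|J\|\le1/\theta$, such that*

(a) *every submatrix with at most $s$ rows and $s$ columns has norm at most $1/(32\Gamma)$;*

(b) *there are at least $2^{n/2}$ vectors $a\in\{-1,0,1\}^n$ with $\|Ja-a\|_\infty\le\frac14$, any two of which differ in at least $n/100$ places.*

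PROOF. Take $q=\lceil\theta n\rceil$, $r=2s$ and $\varepsilon=1/(32\Gamma)$, which is permissible if $c_0$ is small in terms of $\theta$. Put $M=(n/q)\operatorname{Re}\Pi$ and $J=I-M$. Then (a) holds. The matrix $M$ is positive semidefinite, with norm at most $1/\theta$ and rank at most $3\theta n$.

For (b) we use the pigeonhole argument of discrepancy theory [see Spencer (1985)]. The vectors $M\chi$, for $\chi\in\{0,1\}^n$, lie in a ball of radius $\sqrt n/\theta$ in the range of $M$. Cover this ball by at most $(3/\theta^2)^{3\theta n}$ balls of radius $\theta\sqrt n$. Classify each $\chi$ by the centre $y$ of a ball containing $M\chi$, and by the integer vector nearest to $4(M\chi-y)$.

The sum of the squares of this integer vector is at most $64\theta^2n$, and hence so is the sum of its absolute values. If $\theta$ is small enough, there are therefore at most $2^{n/4}$ classes. So some class has at least $2^{3n/4}$ members, and any two of them satisfy $\|M(\chi-\chi')\|_\infty\le\frac14$.

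A Hamming ball of radius $n/100$ has fewer than $2^{n/4}$ points. We can thus select greedily $2^{n/2}$ members of the class at the required distance from each other. Subtract one fixed member from each. □

We shall also need the usual dyadic bound for triangular truncation. Suppose that the rows and columns of a matrix are given labels from a set of $2n$ consecutive integers. If one keeps just the entries whose column label is less than their row label, or just the remaining entries, the norm increases by a factor of at most $\Gamma$. To see this, group the entries of the first kind by the leading binary digit in which the two labels differ. Each of the at most $\Gamma-1$ groups forms a direct sum of submatrices.

THEOREM 3. *There is a constant $c>0$, depending only on $P$, such that reliable stores which are both neuronal and passive exist whenever $m\ge2$, $b\to\infty$ and*

$$(b+\log T)\min(T,1+b/m)\le cN/(\log N)^8.$$

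PROOF. If $T\le1+b/m$, the store without tests in Theorem 1 will do. Otherwise put $m'=\min(\lfloor m/2\rfloor,2b)$, $L=\lceil2b/m'\rceil$ and $n=m'L$. Then $2b\le n\le4b$ and $L=O(1+b/m)$. Assign to each message $w$ one of the vectors $a_w$ of Lemma 5.

Take a register of $n$ nodes, in $L$ blocks of $m'$, which initially holds $\sigma a_w$ with $\sigma^2=S/4n$. At each cycle the blocks move forward one place and the first is discarded. For each $i$ in the first block, the corresponding node of the last block receives $\sigma F((JY)_i/\sigma)$, where

$$F(y)=1\{y\ge\tfrac12\}-1\{-y\ge\tfrac12\}.$$

This takes $2m'$ threshold tests. The store is neuronal and passive. Its mean energy is at most $(\sigma\sqrt n+\sqrt{nL})^2\le S$.

Use coordinates which rotate with the contents. Since $J$ is circulant, the rule simply updates blocks $1,\dots,L$ in turn, and we call these $L$ cycles a *sweep*. Write $Y/\sigma=a_w+e+\nu$. Here $e$, with entries at most 2 in magnitude, is the error in the ternary symbols last written, and $\nu$ is the noise gathered since they were written. By Lemma 5(b), symbol $i$ is updated correctly if

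$$|(Je)_i+(J\nu)_i|<\tfrac14.$$

For a given sweep, let $\psi_i$ be the value of $(J\nu)_i$ at the time $t_i$ when $i$ is updated.

Suppose that the sweep begins with fewer than $s$ errors and ends with at least $s$. Let $\mathscr I$ be the set of the first $s$ symbols to be updated wrongly. An update in $\mathscr I$ sees the old errors in its own and later blocks. It sees the new errors in earlier blocks, and these all lie in $\mathscr I$. By Lemma 5(a) and the truncation bound, each of these two contributions to $Je$ has norm at most $2\sqrt s/32$ on $\mathscr I$. Consequently

$$|\psi|\ge\sqrt s/4-\sqrt s/8=\sqrt s/8.$$

Now $\psi=\sigma^{-1}\sum_uJ^{(u)}Z(u)$, where $u$ runs over the times of this sweep and the previous one. The matrix $J^{(u)}$ retains the entry $J_{ij}$ just when $u\le t_i\le t_j(u)$, where $t_j(u)$ is the first time, not before $u$, at which $j$ is updated. This is a triangular truncation with some rows deleted, so $\|J^{(u)}\|\le\Gamma/\theta$.

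Thus $\psi$ is centred normal, with covariance at most $2L\Gamma^2/(\theta\sigma)^2$ times the identity. By (6), the probability that $|\psi|\ge\sqrt s/8$ in any of the sweeps begun by time $T$ is at most

$$T\exp\Big(n-\frac{c_1N}{L(\log N)^8}\Big),$$

where $c_1>0$ depends only on $P$. This tends to zero if $c$ is small.

Outside this event every sweep begins and ends with fewer than $s$ errors, so that $|e|^2\le8s=o(n)$ at time $T$. Also $E|\nu|^2\le nL/\sigma^2=o(n)$. The vectors $a_w$ are at least $\sqrt n/10$ apart. So the nearest of them, in the coordinates appropriate to time $T$, is correct with probability tending to 1. □

In particular, two threshold neurons in a fixed loop of $N$ noisy linear nodes can hold of order $\sqrt N/(\log N)^4$ bits, for a time exponential in the same quantity.

**7. The effect of gating.** By Theorem 1(iii), letting the tests switch the linear part does not improve on the order $\sqrt{Nm}$ when $T\ge(N/m)^{1/2}$. It does remove the conflict between capacity and holding time. A gated store need not copy out its message when danger threatens, since a single verdict can amplify all of it.

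THEOREM 4. *There is a constant $c>0$, depending only on $P$, such that reliable gated stores exist whenever $m\ge3$, $b\to\infty$, $b(1+b/m)\le cN$ and $\log T\le cN$.*

PROOF. Use the register of Theorem 1, maintained by $m-2$ tests. Then $L=O(1+b/m)=O(\sqrt N)$. Hold it at a scale $H(t)\in\{1,N\}$, with $H(1)=1$, so that its output is $H(t)X(t)$.

One further test reports $H(t)$, declaring it to be $N$ if the output has norm exceeding $2\sigma$. The last test chooses $H(t+1)=N$ just when $|V(t)|>\sigma/8$. Here $V(t)=X(t)-\mu(t)$ is calculated from the current estimate. The gain is $\lambda H(t+1)/H(t)$, and the top-ups are multiplied by $H(t+1)$. While all the decisions are correct,

$$V(t+1)=\lambda V(t)+Z(t+1)/H(t+1).\tag{16}$$

Suppose that the noise in the register satisfies $|Z(t)|\le\sigma/8$ for all $t\le T$. By (6), this fails with probability at most $T\exp(n-\sigma^2/256)$, which is exponentially small in $N$ if $c$ is small. If $|V(t)|\le\sigma/8$, then $|V(t+1)|\le\sigma/4$. If $|V(t)|>\sigma/8$, then $|V(t+1)|\le|V(t)|$, because $L\le N$. Hence $|V|\le\sigma/4$ throughout, and both the scale and the message are always identified correctly.

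It remains to check (4). Consider the process defined by (16) and the rule for $H$. By Jensen's inequality and induction on time, dividing the noise by $H\ge1$ cannot increase the expectation of a convex function of $V(t)$. So the exponential moment behind (6) still applies, and

$$\Pr(H(t)=N)\le\exp(n-\sigma^2/256L)=\exp(-\Omega(\sqrt N)).$$

In all circumstances $|U(t+1)|$ is at most $3N\sigma$ plus $\lambda$ times the norm of the register's output. The fourth moment of $|U(t)|$ is therefore polynomial in $N$, uniformly in $t$. By the Cauchy–Schwarz inequality, failures and periods at scale $N$ contribute $o(1)$ to the mean energy. At other times $|U(t)|^2\le(9\sigma/8)^2<S/2$. □

Several points remain open. We have not found the constant in (2) when $\log T=O(\sqrt{Nm})$, nor decided whether amplification can improve on the passive capacities of Theorem 2. The constructions of Theorems 2 and 4 rely on the power constraint being one on the mean. Finally, Theorem 3 uses real weights and separate networks for reading and writing. The antiphon (1) uses a single network for both, and we do not know what that economy costs when tests are scarce.

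## REFERENCES

APPELTANT, L. et al. (2011). Information processing using a single dynamical node as complex system. *Nature Commun.* **2** 468.

BRENNER, M., HEMMER, C. J., MONFARED, Z. and DURSTEWITZ, D. (2024). Almost-linear RNNs yield highly interpretable symbolic codes in dynamical systems reconstruction. *Adv. Neural Inform. Process. Systems* **37**.

BRENNER, M. and KOPPE, G. (2026). Uncovering the computational roles of nonlinearity in sequence modeling using almost-linear RNNs. *Trans. Mach. Learn. Res.* arXiv:2506.07919.

CHAUDHURI, R. and FIETE, I. (2019). Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. *Adv. Neural Inform. Process. Systems* **32**.

GANGULI, S., HUH, D. and SOMPOLINSKY, H. (2008). Memory traces in dynamical systems. *Proc. Nat. Acad. Sci. U.S.A.* **105** 18970–18975.

GURUSWAMI, V. (2003). List decoding with side information. In *Proc. 18th IEEE Conference on Computational Complexity* 300–309.

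KARBASI, A., SALAVATI, A. H., SHOKROLLAHI, A. and VARSHNEY, L. R. (2014). Noise facilitation in associative memories of exponential capacity. *Neural Comput.* **26** 2493–2526.

KRAMER, A. J. (1969). Improving communication reliability by use of an intermittent feedback channel. *IEEE Trans. Inform. Theory* **15** 52–60.

LAPIDOTH, A. and MARTI, G. (2020). Encoder-assisted communications over additive noise channels. *IEEE Trans. Inform. Theory* **66** 6607–6616.

NIESEN, U., FRAGOULI, C. and TUNINETTI, D. (2007). On the capacity of line networks. *IEEE Trans. Inform. Theory* **53** 4039–4058.

PERSONNAZ, L., GUYON, I. and DREYFUS, G. (1985). Information storage and retrieval in spin-glass like neural networks. *J. Physique Lett.* **46** 359–365.

POLYANSKIY, Y. and WU, Y. (2016). Dissipation of information in channels with input constraints. *IEEE Trans. Inform. Theory* **62** 35–55.

RUDELSON, M. and VERSHYNIN, R. (2006). Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. In *Proc. 40th Conference on Information Sciences and Systems*. arXiv:math/0602559.

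SARPESHKAR, R. (1998). Analog versus digital: Extrapolating from electronics to neurobiology. *Neural Comput.* **10** 1601–1638.

SPENCER, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* **289** 679–706.

TATIKONDA, S. and MITTER, S. (2004). Control under communication constraints. *IEEE Trans. Automat. Control* **49** 1056–1068.

TAYLOR, M. G. (1968). Reliable information storage in memories designed from unreliable components. *Bell System Tech. J.* **47** 2299–2337.

TOYOIZUMI, T. (2012). Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons. *Neural Comput.* **24** 2678–2699.

WHITTLE, P. (1989). The antiphon: A device for reliable memory from unreliable elements. *Proc. Roy. Soc. London Ser. A* **423** 201–218.

WHITTLE, P. (1991). Neural nets and implicit inference. *Ann. Appl. Probab.* **1** 173–188.
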